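# Observer Design for Exponentially Detectable Lipschitz Discrete-time Systems: Constant Gains and Finitely Many Model Copies Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

Observers designed through Linear Matrix Inequalities (LMIs) are usually built from constant gains and a copy of the model. We show that these two ingredients suffice for exponentially detectable, globally Lipschitz discrete-time systems, once finitely many copies and a finite memory are allowed. The gains can even be chosen independently of the system. They depend only on the dimensions, the Lipschitz and detectability constants, and the prescribed convergence rate. We then consider the usual classes of slope-bounded nonlinearities, with arbitrary known additive inputs. In the worst case over such a class, constant-gain observers come arbitrarily close to the best $\mathcal H_\infty$ level of all causal nonlinear estimators. Both results rest on an exact description of the feedback laws that constant gains and model copies can approximate. They are existence results, and give no practical bound on the number of copies. A scalar example shows that no bound in terms of the dimensions alone is possible.

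## 1. Introduction

Feedback and monitoring often require state variables that no sensor measures. For linear time-invariant systems, the remedy is completely understood: a constant-gain observer exists exactly when the system is detectable. For nonlinear discrete-time systems, the main approaches are the following:

a) Newton-type observers, which use derivatives and matrix inversions [2];

b) transformation-based observers, which require a nonlinear change of coordinates and its inverse [3];

c) moving horizon estimators, which solve an optimization problem at each step [4];

d) constant-gain observers for Lipschitz systems, designed through Riccati equations or LMIs [5, 6, 7, 8].

Approach c) has a converse theory. Incremental input/output-to-state stability [9] is necessary for robust estimation [10], and its exponential form makes moving horizon estimation exponentially stable for long horizons [4]. The price is an online program that is generally nonconvex.

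Approach d) only evaluates the model and forms fixed linear combinations. Much of its literature seeks less conservative sufficient conditions. Mohite [1], the starting point of this paper, does so with generalized matrix multipliers. Other authors enlarge the observer, using injection inside the nonlinearity [6], dynamic gains [11], or a sliding window of past data [12]. The recent design [13] adds sliding-mode terms. Behind this effort lies a basic question: how much is lost by using only constant gains and copies of the model?

We give three answers for globally Lipschitz systems.

1. Constant gains and model copies can approximate a continuous feedback law exactly when it respects changes of scale and is linear whenever the model is linear (Theorem 1).
2. One set of constant gains yields a robust exponential observer for *all* systems with given dimensions, Lipschitz constant and exponential detectability constants (Theorem 2).
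3. For the slope-bounded classes of [1], with arbitrary known additive inputs, constant-gain observers have the same infimal worst-case $\mathcal H_\infty$ level as arbitrary causal estimators (Theorem 3).

To our knowledge, no converse of this kind was available for approach d). The mechanism is that differences between copies of a nonlinearity can multiply signals. The model itself therefore supplies the operations needed for gain scheduling.

Several ingredients have precedents. Extracting products from a smoothed nonlinearity is the idea of Leshno et al. [14]. There the weights depend on the activation function, whereas here they must serve a whole family, including its linear members. We also use Gaussian smoothing [15], the dynamic programming and central filter of $\mathcal H_\infty$ theory [16], and the averaging of staggered windows from online optimization [17].

Section 2 collects notation and tools, and Section 3 formulates the problem. Section 4 proves the three theorems. Section 5 discusses their scope, Section 6 gives two examples, and Section 7 concludes.

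## 2. Nomenclature and Prerequisites

### 2.1. Notations

The Euclidean norm is $\|\cdot\|$, and $\|e\|_{\mathcal L_2}^2=\sum_{k\ge0}\|e_k\|^2$. The pseudoinverse of $R$ is $R^+$, and $\mathbf e_l$ is the $l$-th canonical basis vector. The letters $\alpha,\beta$ denote multi-indices. The letter $c$ denotes a constant that may change from line to line.

We write $\mathrm{Lip}_\ell$ for the set of $\ell$-Lipschitz maps $\phi$ between two given Euclidean spaces with $\phi(0)=0$. Under locally uniform convergence, it is a compact metric space. For real $\tau\ne0$, set
$$(S_\tau\phi)(z)=\tau\,\phi(z/\tau).$$
A *family* is a compact subset of $\mathrm{Lip}_\ell$ that is invariant under every $S_\tau$. A tuple $(\phi_0,\dots,\phi_j)$ is identified with the map $(z_0,\dots,z_j)\mapsto(\phi_0(z_0),\dots,\phi_j(z_j))$.

### 2.2. Preliminaries

**Lemma 1 (Gaussian smoothing).** *For $\phi\in\mathrm{Lip}_\ell$ and a standard Gaussian vector $Z$, let $\bar\phi(z)=\mathbb E\,\phi(z+Z)$ and $m_\alpha(\phi)=\partial^\alpha\bar\phi(0)$, where $|\alpha|\ge1$.*

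1. *Each $\partial^\alpha\bar\phi(z)$ is bounded uniformly in $z$ and $\phi$, and $m_\alpha$ is continuous.*
2. *The vectors $m_\alpha(\phi)$ determine $\phi$. They vanish for all $|\alpha|\ge2$ exactly when $\phi$ is linear.*
3. *$m_\alpha(S_{-1}\phi)=(-1)^{|\alpha|-1}m_\alpha(\phi)$.*

*Proof.* Differentiating the Gaussian density gives
$$\partial^\alpha\bar\phi(z)=\mathbb E\big[(\phi(z+Z)-\phi(z))\,\mathrm{He}_\alpha(Z)\big],$$
where $\mathrm{He}_\alpha$ is the Hermite polynomial. The Lipschitz bound and dominated convergence give item 1. Completeness of the Hermite polynomials and $\phi(0)=0$ give item 2. Their parity gives item 3. ∎

**Lemma 2 (Gluing).** *Let $Y$ be a compact metric space. For each $\eta\in Y$, let a matrix $L_\eta$ of a fixed size and a compact set $B_\eta\subset Y\setminus\{\eta\}$ be given. There is a continuous function $L$ on $Y$ such that each $L(\eta')$ is a convex combination of matrices $L_\eta$ with $\eta'\notin B_\eta$.*

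*Proof.* Use a finite partition of unity subordinate to the open sets $Y\setminus B_\eta$. ∎

**Lemma 3 (Separation).** *Let $\Sigma$ be a compact metric space, $\mathcal V$ a vector space, and $J:\mathcal V\to C(\Sigma)$ pointwise convex. Suppose that $\inf_v\int J(v)\,d\pi\le0$ for every Borel probability measure $\pi$. Then, for each $\varepsilon>0$, some $v$ satisfies $J(v)<\varepsilon$ on $\Sigma$.*

*Proof.* Otherwise, the convex set $\{b:b\ge J(v)\text{ for some }v\}$ is disjoint from the open convex set $\{b:b<\varepsilon\}$. The Hahn–Banach and Riesz theorems give a nonzero separating measure. It is positive because it is bounded above on the second set. After normalization, it satisfies $\int J(v)\,d\pi\ge\varepsilon$ for every $v$, a contradiction. ∎

**Lemma 4 ([18]).** *In Polish spaces, the analytic sets contain the Borel sets and are closed under countable unions, countable intersections and continuous images. They are universally measurable. A continuous surjection between compact metric spaces has a Borel right inverse.*

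## 3. Problem statement

Consider the system
$$x_{k+1}=a_k(x_k)+E\omega_k,\qquad y_k=h_k(x_k)+D\omega_k,\tag{1}$$
with $x_k\in\mathbb R^n$, $y_k\in\mathbb R^p$ and an unknown disturbance $\omega_k$. The *model* $\Phi_k=(a_k,h_k)$ is globally $\ell$-Lipschitz and is known from time $k$ onward. Its dependence on $k$ accounts for known inputs.

The systems studied in [1] have the more specific form
$$x_{k+1}=Ax_k+Gf(x_k)+u_k+E\omega_k,\qquad y_k=Cx_k+Fg(x_k)+D\omega_k.\tag{2}$$
Here $u_k\in\mathbb R^n$ is the known forcing term, and any known feedthrough has been subtracted from $y_k$. The scalar components of $(f,g)$ are $\varphi_i(H_ix)$, where the $H_i$ are fixed matrices with nonzero rows and
$$0\le\frac{\varphi_i(z+t\mathbf e_l)-\varphi_i(z)}{t}\le b_{il}\qquad\text{for all }z,\ l\text{ and }t\neq0.$$
We denote the class of all such pairs $(f,g)$ by $\mathcal F$. Nonzero lower slope bounds can be absorbed into $A$ and $C$.

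The observer used in [1] is
$$\hat x_{k+1}=a_k(\hat x_k)+L\big(y_k-h_k(\hat x_k)\big).\tag{3}$$
We allow the same operations, but finitely many of them. Let $\chi_k$ stack $\hat x_i$ and $y_i$ for $k-M<i\le k$. A *constant-gain observer* with memory $M$ and $N$ copies is
$$
\begin{aligned}
w_k^i&=\Phi_{k-t_i}\Big(K_i\chi_k+\sum_{l<i}K_{il}w_k^l\Big),\qquad i=1,\dots,N,\\
\hat x_{k+1}&=L_0\chi_k+\sum_{i=1}^NL_iw_k^i,
\end{aligned}\tag{4}
$$
where the matrices and the delays $t_i\in\{0,\dots,M-1\}$ are constant. Observer (3) has $M=N=1$. For system (2), observer (4) is a linear time-invariant filter connected to $N$ copies of $(f,g)$, without algebraic loops.

The memory is initialized as if the plant had been resting at $\hat x_0$. For $k<0$, set
$$\hat x_k=\hat x_0,\quad y_k=h_0(\hat x_0),\quad a_k=a_0-a_0(\hat x_0)+\hat x_0,\quad h_k=h_0.\tag{5}$$
For system (2), this choice of $a_k$ only initializes the stored inputs.

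Let $e_k=x_k-\hat x_k$. We have two objectives.

1. **Convergence under detectability alone.** For $\kappa\ge1$ and $0<\lambda<1$, system (1) is *$(\kappa,\lambda)$-detectable* if any two noise-free solutions on any interval $[t,k]$, $t\geq 0$, satisfy
$$\|x_k-x_k'\|\le\kappa\lambda^{k-t}\|x_t-x_t'\|+\kappa\sum_{i=t}^{k-1}\|y_i-y_i'\|.\tag{6}$$
We seek an exponential observer (4) under this hypothesis.

2. **Optimal attenuation.** A *causal estimator* for (2) is any rule that gives $\hat x_k$ as a function of $\hat x_0$ and $(u_i,y_i)_{i<k}$. It may depend on $(f,g)$, and no regularity is required. It *attains* $\mu>0$ if, for some $\nu$,
$$\|e\|_{\mathcal L_2}^2\le\mu\|\omega\|_{\mathcal L_2}^2+\nu\|e_0\|^2\quad\text{for all }x_0,\hat x_0,u,\omega.\tag{7}$$
We seek an observer (4) that matches such estimators over the class $\mathcal F$.

Both problems are treated on windows. For a starting time $t$, define the predictions, innovations and model increments
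$$
\begin{gathered}
\bar x_0=\hat x_t,\qquad \bar x_{j+1}=a_{t+j}(\bar x_j),\qquad \rho_j=y_{t+j}-h_{t+j}(\bar x_j),\\
\phi_j=(\tilde a_j,\tilde h_j)=\Phi_{t+j}(\bar x_j+\cdot)-\Phi_{t+j}(\bar x_j).
\end{gathered}\tag{8}
$$
For $t\ge0$, put $\xi_j=x_{t+j}-\bar x_j$. With the noise indexed from the start of the window, we have $\xi_0=e_t$ and
$$\xi_{j+1}=\tilde a_j(\xi_j)+E\omega_j,\qquad \rho_j=\tilde h_j(\xi_j)+D\omega_j.\tag{9}$$
Computing $\bar x_j$ and $\rho_j$, and evaluating $\phi_j$, uses only the operations allowed in (4).

## 4. Main result

### 4.1. Feedback laws realized by constant gains

Fix a family $\mathcal T$. A *network* is a function of $(\phi,\rho)\in\mathcal T\times\mathbb R^s$ of the form
$$w_i=\phi\Big(K_i\rho+\sum_{l<i}K_{il}w_l\Big),\qquad \mathcal N(\phi,\rho)=L_0\rho+\sum_{i=1}^NL_iw_i,\tag{10}$$
where $N$ and the matrices do not depend on $\phi$ or $\rho$.

Networks form a vector space. Each network is continuous, vanishes at $\rho=0$, and is Lipschitz in $\rho$ uniformly in $\phi$. Each network $\psi$ also has the following two properties:

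- **(H)** $\psi(S_\tau\phi,\tau\rho)=\tau\psi(\phi,\rho)$ for all $\tau\ne0$.
- **(L)** $\psi(\phi,\cdot)$ is linear whenever $\phi$ is linear.

We will show that these are the only obstructions to approximation. Let $X=\mathcal T\times\{\|\rho\|=1\}$ and define
$$Q(\phi,\rho)=\big(m_\alpha(\phi)\,\rho^\beta\big)_{|\alpha|=|\beta|+1},\qquad (\phi,\rho)\in X.$$
The map $Q$ is continuous for the product topology, so $Y=Q(X)$ is compact and metrizable.

**Lemma 5.** *Two points of $X$ satisfy $Q(\phi,\rho)=Q(\phi',\rho')$ if and only if either $\phi=\phi'$ is linear, or $(\phi',\rho')=(S_\tau\phi,\tau\rho)$ with $\tau=\pm1$.*

*Proof.* Sufficiency follows from items 2 and 3 of Lemma 1. For necessity, suppose first that $\phi$ is linear. Since $\rho'\ne0$, we get $m_\alpha(\phi')=0$ for $|\alpha|\ge2$. The first-order coefficients agree, so $\phi'=\phi$.

If $\phi$ is not linear, some component $m$ of some $m_\alpha(\phi)$ is nonzero, with $k=|\alpha|-1\ge1$. The corresponding component $m'$ for $\phi'$ satisfies $m\rho^{\otimes k}=m'\rho'^{\otimes k}$. This forces $\rho'=\pm\rho$. Replacing $(\phi',\rho')$ by $(S_{-1}\phi',-\rho')$ if necessary, we may assume $\rho'=\rho$. All coefficients $m_\alpha$ then agree, and $\phi'=\phi$. ∎

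Extend $Q$ to all $\rho\ne0$ by the rule $Q(S_\tau\phi,\tau\rho)=Q(\phi,\rho)$. Call a function $\psi$ *approximable* if, for each $\varepsilon>0$, some network satisfies
$$\|\psi(\phi,\rho)-\mathcal N(\phi,\rho)\|\le\varepsilon\|\rho\|\qquad\text{for all }\phi\in\mathcal T,\ \rho\ne0.$$

**Theorem 1.** *Let $\mathcal T$ be a family.*

*(a) For every continuous $L:Y\to\mathbb R^{n\times s}$, the scheduled correction $L(Q(\phi,\rho))\rho$ is approximable.*

*(b) A continuous function $\psi:\mathcal T\times\mathbb R^s\to\mathbb R^n$ is approximable if and only if it satisfies (H) and (L).*

*Proof.* (a) By homogeneity, it suffices to approximate on $X$. Let $\mathcal A$ be the closure in $C(X)$ of the scalar networks. We say that a vector function lies in $\mathcal A$ when its components do. The space $\mathcal A$ contains $\rho$. If $v$ lies in $\mathcal A$, then so does $\phi(v)$, because all $\phi\in\mathcal T$ are $\ell$-Lipschitz.

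*Step 1: smoothing.* Fix $v$ in $\mathcal A$. The map $\Theta\mapsto\phi(v+\Theta\rho)$, from constant matrices into $\mathcal A$, is Lipschitz. Its average over matrices with independent standard Gaussian entries therefore lies in the closed space $\mathcal A$. On $X$, the vector $\Theta\rho$ is standard Gaussian. Hence $\bar\phi(v)$ lies in $\mathcal A$.

*Step 2: products.* Let $v_1,\dots,v_k\in\mathcal A$ be scalar, and write $\partial^\alpha=\partial_{l_1}\cdots\partial_{l_k}$. By Step 1, $\mathcal A$ contains
$$
\delta^{-k}\sum_{I\subset\{1,\dots,k\}}(-1)^{k-|I|}\,\bar\phi\Big(\delta\sum_{j\in I}v_j\mathbf e_{l_j}\Big)
=v_1\cdots v_k\int_{[0,1]^k}\partial^\alpha\bar\phi\Big(\delta\sum_jt_jv_j\mathbf e_{l_j}\Big)dt.
$$
The derivatives of order $k+1$ are uniformly bounded by Lemma 1, so this expression converges uniformly on $X$ as $\delta\to0$. Thus
$$m_\alpha(\phi)\,v_1\cdots v_k\in\mathcal A,\qquad k=|\alpha|.\tag{11}$$

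*Step 3: multipliers.* The set
$$\mathcal B=\{b\in C(Y):(b\circ Q)\mathcal A\subset\mathcal A\}$$
is a closed algebra containing the constants. In (11), take $v_1,\dots,v_{k-1}$ to be coordinates of $\rho$ and leave $v_k$ arbitrary. This shows that $\mathcal B$ contains every coordinate function on $Y$. By the Stone–Weierstrass theorem, $\mathcal B=C(Y)$. Since $\rho$ lies in $\mathcal A$, so does $L(Q)\rho$.

(b) Properties (H) and (L) pass to limits, which proves necessity. For sufficiency, choose $(\phi,\rho)\in X$ above each $\eta\in Y$. Let $L_\eta$ be the matrix of $\psi(\phi,\cdot)$ if $\phi$ is linear, and let $L_\eta=\psi(\phi,\rho)\rho^\top$ otherwise. By Lemma 5, $\psi=L_\eta\rho$ on the whole fibre above $\eta$.

The compact set $B_\eta=Q(\{(\phi,\rho)\in X:\|\psi-L_\eta\rho\|\ge\varepsilon\})$ therefore omits $\eta$. Lemma 2 gives a continuous $L$ with $\|\psi-L(Q)\rho\|\le\varepsilon$ on $X$. Part (a) and (H) finish the proof. ∎

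### 4.2. A universal observer

**Theorem 2.** *Fix $n,p,\ell,\kappa$ and $0<\lambda<\bar\lambda<1$. There exist a constant $c$ and a choice of memory, copies, delays and gains in (4), all depending only on these numbers, with the following property. For every globally $\ell$-Lipschitz, $(\kappa,\lambda)$-detectable system (1), and all $x_0,\hat x_0,\omega$,*
$$\|e_k\|\le c\,\bar\lambda^k\|e_0\|+c\sum_{i=0}^{k-1}\bar\lambda^{k-1-i}\big(\|E\omega_i\|+\|D\omega_i\|\big).\tag{12}$$

*Proof.* Choose $M$ such that $\delta:=\kappa\lambda^M\le\bar\lambda^M/4$. For $\phi=(\phi_0,\dots,\phi_{M-1})$, run (9) without noise from $\xi_0=\xi$. Write $T_\phi(\xi)=\xi_M$ and $R_\phi(\xi)=(\rho_0,\dots,\rho_{M-1})$. Let $\mathcal T$ consist of all tuples in $\mathrm{Lip}_\ell^M$ such that
$$\|T_\phi(\xi)-T_\phi(\xi')\|\le\delta\|\xi-\xi'\|+\kappa\sqrt M\,\|R_\phi(\xi)-R_\phi(\xi')\|\quad\text{for all }\xi,\xi'.\tag{13}$$
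This condition is closed and invariant under $S_\tau$, so $\mathcal T$ is a family. By (6), it contains the increments of every window with $t\ge0$, for every system in the statement. Also, $\|R_\phi(\xi)\|\le r\|\xi\|$ for some $r>0$ depending only on $\ell$ and $M$.

*Step 1: a gain for each fibre.* Choose $(\phi,\rho)\in X$ above $\eta\in Y$. If $\phi$ is linear, put $L_\eta=T_\phi R_\phi^+$. Otherwise put $L_\eta=T_\phi(\xi^*)\rho^\top$, where $\xi^*$ is a least-norm solution of $R_\phi(\xi^*)=\rho$. If no solution exists, put $L_\eta=0$.

Now take any $(\phi,\xi)$ such that $(\phi,R_\phi(\xi))\in X$ lies above $\eta$. By Lemma 5, $L_\eta R_\phi(\xi)=T_\phi(\xi')$ for some $\xi'$ with $R_\phi(\xi')=R_\phi(\xi)$ and $\|\xi'\|\le\|\xi\|$. Hence (13) gives
$$\|T_\phi(\xi)-L_\eta R_\phi(\xi)\|\le2\delta\|\xi\|.\tag{14}$$

*Step 2: one network for all fibres.* Consider the closed set of pairs $(\phi,\xi)$ with
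$$\|R_\phi(\xi)\|=1,\qquad\|T_\phi(\xi)-L_\eta R_\phi(\xi)\|\ge3\delta\|\xi\|.$$
On this set, (13) with $\xi'=0$ gives $2\delta\|\xi\|\le\kappa\sqrt M+\|L_\eta\|$, so the set is compact. Let $B_\eta$ be its image under $(\phi,\xi)\mapsto Q(\phi,R_\phi(\xi))$. Since $\xi\neq0$ on the set, (14) shows that $\eta\notin B_\eta$.

Lemma 2 and rescaling give a continuous $L$ such that
$$\|T_\phi(\xi)-L\big(Q(\phi,R_\phi(\xi))\big)R_\phi(\xi)\|\le3\delta\|\xi\|\qquad\text{whenever }R_\phi(\xi)\ne0.$$
Theorem 1(a), with $\varepsilon=\delta/r$, now gives a network satisfying
$$\|T_\phi(\xi)-\mathcal N(\phi,R_\phi(\xi))\|\le4\delta\|\xi\|\le\bar\lambda^M\|\xi\|.\tag{15}$$
By (13), this also holds when $R_\phi(\xi)=0$.

*Step 3: the observer.* For each $t\ge1-M$, form the window (8) and set
$$\hat x_{t+M}=\bar x_M+\mathcal N(\phi_0,\dots,\phi_{M-1};\rho_0,\dots,\rho_{M-1}).$$
This has the form (4). Write $v_i=\|E\omega_i\|+\|D\omega_i\|$. Noise changes $\xi_M$ and the innovations by at most $c\sum v_i$, summed over the window. Since $\mathcal N$ is uniformly Lipschitz in $\rho$, (15) yields
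$$\|e_{t+M}\|\le\bar\lambda^M\|e_t\|+c\sum_{i=t}^{t+M-1}v_i,\qquad t\ge0.$$
For $t<0$, (5) keeps the prediction at $\hat x_0$ until time zero, and the innovations at negative times vanish. The Lipschitz bounds then give $\|e_k\|\le c(\|e_0\|+\sum_{i<k}v_i)$ for $0\le k<M$. Iterating the preceding inequality proves (12). ∎

### 4.3. Optimal $\mathcal H_\infty$ attenuation

**Theorem 3.** *Suppose that, for each $(f,g)\in\mathcal F$, some causal estimator attains $\mu$ for system (2), with arbitrary known inputs $u_k\in\mathbb R^n$. Then, for every $\bar\mu>\mu$, one constant-gain observer attains $\bar\mu$ for all $(f,g)\in\mathcal F$, with common gains and a common $\nu$. When $\omega=0$, its error decays exponentially, uniformly over $\mathcal F$.*

Equivalently,
$$
\inf\{\mu:\text{one observer (4) attains }\mu\text{ on all of }\mathcal F\}
=\sup_{(f,g)\in\mathcal F}\ \inf\{\mu:\text{some causal estimator attains }\mu\}.
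$$

The proof turns the given estimators into a finite-horizon rule satisfying (H) and (L), and then into networks.

Let $\mathcal C$ be the set of maps $\xi\mapsto(A\xi+Gf(\xi),\,C\xi+Fg(\xi))$, where $(f,g)\in\mathcal F$ vanishes at zero. This is a family, and it contains all the increments (8) of system (2). For each $z$, *recentring* $\phi\mapsto\phi(z+\cdot)-\phi(z)$ is a bijection of $\mathcal C$.

A *scenario* of length $M$ is $\sigma=(\phi_0,\dots,\phi_M,\theta)$, with $\phi_j\in\mathcal C$ and $\theta=(\xi_0,\omega_0,\dots,\omega_{M-1})$. Through (9), it generates states $\xi_j$ and *data*
$$d_j=(\phi_0,\dots,\phi_j;\rho_0,\dots,\rho_{j-1}),\qquad 1\le j\le M.$$
A *$(\mu,\nu)$-strategy* is a list of functions $\psi_j$, defined on the data that occur, such that every scenario satisfies
$$\sum_{j=1}^M\|\xi_j-\psi_j(d_j)\|^2\le\mathcal E(\theta):=\nu\|\xi_0\|^2+\mu\sum_{j=0}^{M-1}\|\omega_j\|^2.\tag{16}$$
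Taking $\theta=0$ shows that a strategy vanishes on data whose innovations are all zero.

**Lemma 6.** *Under the hypothesis of Theorem 3, there is $\nu>0$ such that a $(\mu,\nu)$-strategy exists for every $M$.*

*Proof.* Suppose not. Then each integer $\nu\ge1$ has a length $M_\nu$ for which no strategy exists.

*Step 1: finitely many scenarios suffice.* For each datum, choose one scenario producing it. Inequality (16) for that scenario confines the value at that datum to a compact ball. In the product of these balls, each scenario imposes a closed condition. By Tychonoff's theorem, finitely many of these conditions are incompatible. Add to these scenarios the chosen scenarios for their finitely many data. We obtain a finite set $\Sigma_\nu$ on which (16) cannot be satisfied.

*Step 2: one plant contains all these scenarios.* Enumerate by $\iota$ the pairs $(\nu,\phi)$ such that $\phi$ occurs in $\Sigma_\nu$. Let $\varphi_i^\iota$ be components representing $\phi$, with $\varphi_i^\iota(0)=0$. Let $r_\iota$ exceed every $\|H_i\xi_j\|$ occurring in $\Sigma_\nu$.

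Choose $v$ such that all entries of all $H_iv$ are nonzero. Choose multiples $x^\iota$ of $v$ growing so fast that, for each $(i,l)$, the intervals $(H_ix^\iota)_l+[-r_\iota,r_\iota]$ are disjoint and their distance from zero tends to infinity. Let $\mathrm{sat}_\iota$ clip each coordinate to $[-r_\iota,r_\iota]$, and define
$$\varphi_i(z)=\sum_\iota\Big[\varphi_i^\iota\big(\mathrm{sat}_\iota(z-H_ix^\iota)\big)-\varphi_i^\iota\big(\mathrm{sat}_\iota(-H_ix^\iota)\big)\Big].$$
The sum is locally finite. Along any coordinate line, each term varies only on its own interval. Hence the slope bounds hold, and the $\varphi_i$ define a pair $(f,g)\in\mathcal F$. Its model increment at $x^\iota$ agrees with $\phi$ at every state occurring in $\Sigma_\nu$.

*Step 3: contradiction.* Some estimator for this plant satisfies (7) with an integer $\nu$. For a scenario in $\Sigma_\nu$, let $\bar x_j$ be the point $x^\iota$ assigned to $(\nu,\phi_j)$. Apply the noise of the scenario, followed by zeros, and take
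$$\hat x_0=\bar x_0,\qquad x_0=\bar x_0+\xi_0,\qquad u_j=\bar x_{j+1}-A\bar x_j-Gf(\bar x_j).$$
Then $x_j=\bar x_j+\xi_j$ and $y_j=C\bar x_j+Fg(\bar x_j)+\rho_j$. Thus $\hat x_j-\bar x_j$ is a function of $d_j$. By (7), these functions satisfy (16) on $\Sigma_\nu$, a contradiction. ∎

**Lemma 7.** *If a $(\mu,\nu)$-strategy $\psi^0$ exists and $\varepsilon>0$, there is a $((1+\varepsilon)\mu,(1+\varepsilon)\nu)$-strategy whose functions are universally measurable and satisfy (H) and (L) on their domains.*

*Proof.* For $\zeta=(\zeta_1,\dots,\zeta_M)$, put
$$J(\sigma,\zeta)=\sum_{j=1}^M\|\xi_j-\zeta_j\|^2-(1+\varepsilon)\mathcal E(\theta).\tag{17}$$
Define backward in time
$$W_M(d_M,\zeta)=\sup_\sigma J(\sigma,\zeta),\qquad
W_j(d_j,\zeta_{\le j})=\sup_{d_{j+1}}\ \inf_{\zeta_{j+1}}W_{j+1}(d_{j+1},\zeta_{\le j+1}).$$
The first supremum is over scenarios producing $d_M$. The second is over data extending $d_j$.

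*Step 1: construction and (H).* Young's inequality and backward induction give, for every scenario producing $d_j$,
$$\sum_{i\le j}\|\xi_i-\zeta_i\|^2-(1+\varepsilon)\mathcal E(\theta)\le W_j\le(1+\varepsilon^{-1})\sum_{i\le j}\|\zeta_i-\psi_i^0(d_i)\|^2.$$
Thus $W_j$ is finite. Moreover, $W_j-\sum_{i\le j}\|\zeta_i\|^2$ is convex in $\zeta_{\le j}$. For $j=M$, it is a supremum of affine functions. The induction step holds because partial minimization and suprema preserve convexity.

We can therefore define $\psi_j(d_j)$, forward in time, as the unique minimizer of $W_j(d_j,\psi_{<j},\cdot)$. Along these choices,
$$J\le W_M\le\dots\le W_1\le0,$$
so $\psi$ is a strategy with the stated constants. Replacing $(\phi_j,\theta,\zeta)$ by $(S_\tau\phi_j,\tau\theta,\tau\zeta)$ multiplies every $W_j$ by $\tau^2$. Uniqueness gives (H).

*Step 2: measurability.* For fixed $\zeta$ and real $t$, the set $\{d_j:W_j>t\}$ is analytic. For $j=M$, it is a continuous image of an open set. In the induction step, the infimum may be restricted to rational vectors, and the supremum corresponds to a projection. Lemma 4 applies to both operations.

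Hence $W_j$ is universally measurable in $d_j$ and continuous in $\zeta_{\le j}$. Enumerate the rational vectors, and select the first whose value is within $1/k$ of the minimum. By strong convexity, these selections converge to $\psi_j$ as $k\to\infty$. Induction on $j$ shows that they, and therefore $\psi_j$, are universally measurable.

*Step 3: property (L).* Fix linear maps $\phi_0,\dots,\phi_j$, and assume that (L) holds at earlier stages. Write $\vartheta=(\xi_0,\omega_0,\dots,\omega_{j-1})$. For suitable matrices,
$$\xi_i=T_i\vartheta\ \ (i\le j),\qquad \rho=(\rho_0,\dots,\rho_{j-1})=R\vartheta,\qquad\psi_i=\Lambda_i\rho\ \ (i<j).$$
Set the later noises to zero in the inequality $J\le0$. It follows that the quadratic form
$$q(\vartheta)=(1+\varepsilon)\mathcal E(\vartheta,0)-\sum_{1\le i<j}\|T_i\vartheta-\Lambda_iR\vartheta\|^2$$
is positive semidefinite. For each $\rho$ in the range of $R$, it therefore has a minimizer $\vartheta^\circ$ on $\{R\vartheta=\rho\}$. Minimizers are characterized by $q$-orthogonality to $\ker R$. Choosing them on a basis of the range, we may make $\vartheta^\circ$ linear in $\rho$. We have
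$$q(\vartheta)=q(\vartheta^\circ)+q(\vartheta-\vartheta^\circ)\qquad\text{if }R\vartheta=\rho.\tag{18}$$

Take a scenario with datum $d_j=(\phi_{\le j};\rho)$. Put $z_j=T_j\vartheta^\circ$ and $z_{i+1}=\tilde a_i(z_i)$ for $i\ge j$. Replace $\vartheta$ by $\vartheta-\vartheta^\circ$, keep the later noises, and recentre $\phi_i$ at $z_i$ for $i\ge j$. The linear map $\phi_j$ is unchanged. The new scenario has datum $d_j^0=(\phi_{\le j};0)$. For $i\ge j$, its states are $\xi_i-z_i$ and its innovations are $\rho_i-\tilde h_i(z_i)$.

This transformation can be inverted one stage at a time. It is therefore a bijection between the scenarios producing $d_j$ and those producing $d_j^0$. Since $z_i$ is determined by $d_i$, it also induces compatible bijections between their later data. Replace the earlier estimates $\psi_{<j}$ by zero and each $\zeta_i$, $i\ge j$, by $\zeta_i-z_i$. By (18), the cost (17) changes only by the constant $q(\vartheta^\circ)$. Consequently,
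$$W_j(d_j,\psi_{<j},\zeta_j)=W_j(d_j^0,0,\zeta_j-z_j)-q(\vartheta^\circ).$$
A strategy vanishes on zero innovations, so the right side is minimized at $\zeta_j=z_j$. Hence $\psi_j(d_j)=T_j\vartheta^\circ$, which is linear in $\rho$. ∎

**Lemma 8.** *If a $(\mu,\nu)$-strategy exists and $\varepsilon>0$, there is a $((1+2\varepsilon)\mu,(1+2\varepsilon)\nu)$-strategy consisting of networks $\mathcal N_1,\dots,\mathcal N_M$.*

*Proof.* Take $\psi$ from Lemma 7. At stage $j$, use the family $\mathcal T=\mathcal C^{j+1}$. The set of occurring data is $\sigma$-compact and invariant under rescaling. Extend $\psi_j$ by zero outside it.

For $(\phi,\rho)\in X$, let $\hat L(\phi,\rho)=\psi_j(\phi,\rho)\rho^\top$ if $\phi$ is not linear. If $\phi$ is linear, let $\hat L$ be the matrix of $\rho\mapsto\psi_j(\phi,RR^+\rho)$, with $R$ as in the preceding proof. The function $\hat L$ is universally measurable. By Lemma 5, it is constant on the fibres of $Q$. Composing it with a Borel right inverse of $Q$ gives a universally measurable $L$ on $Y$ such that
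$$\psi_j(\phi,\rho)=L(Q(\phi,\rho))\rho$$
for all occurring data with $\rho\ne0$.

Let $\Sigma$ be the compact set of scenarios with $\mathcal E(\theta)=1$, and let $\pi$ be a Borel probability measure on it. Both $\rho$ and $\psi_j$ are bounded on $\Sigma$. We approximate $\psi_j$ in $L^2(\pi)$ in three steps:

1. Replace $L$ by $L\,\mathbf 1_{\{\|L\|\le k\}}$ for large $k$, using dominated convergence.
2. Replace this bounded gain by a continuous one. Continuous functions are dense in $L^2$ of the image of $\pi|_{\{\rho\ne0\}}$ under $Q$.
3. Replace the resulting correction by a network, using Theorem 1(a).

On $\{\rho=0\}$, both $\psi_j$ and the network vanish. Since $J(\cdot,\psi)\le0$, we conclude that $\inf_{\mathcal N}\int J(\cdot,\mathcal N)\,d\pi\le0$.

By Lemma 3, some list of networks satisfies $J<\varepsilon$ on $\Sigma$. Rescaling gives $\sum_j\|\xi_j-\mathcal N_j\|^2\le(1+2\varepsilon)\mathcal E(\theta)$ for every scenario. ∎

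*Proof of Theorem 3.* Take $\nu$ from Lemma 6, and put $\mu_1=(1+2\varepsilon)\mu$ and $\nu_1=(1+2\varepsilon)\nu$. Since $\nu$ does not depend on $M$, we can choose $\varepsilon>0$ and then $M>\nu_1$ such that
$$\frac{(1+\varepsilon)\mu_1}{1-\nu_1/M}<\bar\mu.\tag{19}$$
Take the networks of Lemma 8. Start a window (8) at every time $t\ge1-M$, and set
$$\hat x_{t+j|t}=\bar x_j+\mathcal N_j(d_j),\qquad\hat x_k=\frac1M\sum_{t=k-M}^{k-1}\hat x_{k|t}\quad(k\ge1).\tag{20}$$
The increment $\phi_j$ does not depend on $u_{t+j}$, so it can be evaluated with $\Phi_{t+j-1}$. Thus (20) has the form (4).

For $t\ge0$, the strategy inequality reads
$$\sum_{k=t+1}^{t+M}\|x_k-\hat x_{k|t}\|^2\le\nu_1\|e_t\|^2+\mu_1\sum_{i=t}^{t+M-1}\|\omega_i\|^2.\tag{21}$$
For $t<0$, apply it to the trajectory that rests at $\hat x_0$ until time zero and then receives the actual inputs and noise. Within the window, the states and innovations of that trajectory differ from the actual ones by at most $c\|e_0\|$. The predictions and increments are the same. The Lipschitz property of networks and Young's inequality give
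$$\sum_{k=1}^{t+M}\|x_k-\hat x_{k|t}\|^2\le c\|e_0\|^2+(1+\varepsilon)\mu_1\sum_{i=0}^{t+M-1}\|\omega_i\|^2.\tag{22}$$

By convexity, $\|e_k\|^2\le M^{-1}\sum_{t=k-M}^{k-1}\|x_k-\hat x_{k|t}\|^2$. Each $\omega_i$ belongs to $M$ windows. Summing (21) and (22) therefore gives, for every $\bar k$,
$$\Big(1-\frac{\nu_1}M\Big)\sum_{k=0}^{\bar k}\|e_k\|^2\le(1+\varepsilon)\mu_1\|\omega\|_{\mathcal L_2}^2+c\|e_0\|^2.$$
The constant $c$ is uniform over $\mathcal F$. By (19), the observer attains $\bar\mu$.

For $\omega=0$, choose $\gamma>1$ with $\gamma^M\nu_1<M$, and repeat the summation with weights $\gamma^k$. This gives $\sum_k\gamma^k\|e_k\|^2\le c\|e_0\|^2$, which proves uniform exponential decay. ∎

## 5. Comments related to the proposed approach

### 5.1. Necessity of detectability

Suppose that some estimator, restarted at any time $t$, satisfies (12) with uniform constants for arbitrary additive output noise. Let $x$ and $x'$ be two noise-free solutions. Initialize the estimator at $x_t'$ and feed it $y'$. By (12), it reproduces $x'$ exactly. The same data arise from $x$ with output noise $y'-y$. Applying (12) to $x$ gives (6) with constants $(c,\bar\lambda)$. This is the standard argument of [9, 10].

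Together with Theorem 2, it shows that a globally Lipschitz system has a robust exponential estimator in this sense if and only if it has a constant-gain one. The loss in rate is arbitrarily small.

### 5.2. Relation to LMI designs

Any certificate of (6) now guarantees that a constant-gain observer exists. This includes the detectability LMIs of [4] when they hold globally.

The design conditions of [1] involve neither the particular nonlinearity nor the input matrices. Their natural benchmark is therefore the worst case over $\mathcal F$ and over all known inputs, as in Theorem 3. That theorem shows that the whole gap to this benchmark can be closed by adding copies and memory. Section 6.1 shows that improving the multipliers for observer (3) cannot close it in general.

### 5.3. Limitations

Our proofs give no useful bound on $N$ or on the size of the gains. They use high-order finite differences, so we do not propose the construction as a numerical design. The copies must evaluate the true model.

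Theorem 3 concerns the infimum of a worst-case level. It does not assert that this infimum is attained. Nor does it assert optimality for each individual nonlinearity, or for a restricted set of inputs.

## 6. Illustrative examples

### 6.1. The number of copies cannot be bounded by the dimensions

Consider the scalar case of (2)
$$x_{k+1}=Ax_k+u_k+\omega_k,\qquad y_k=h(x_k),$$
where $|A|>1$ and $h(x)=x+g(x)$ has slopes in $[1,b]$, with $b>1$. Observer (3) can be stable on the whole class only if $|A-L|<1$ and $|A-Lb|<1$. This requires $|A|<(b+1)/(b-1)$, whatever LMI is used.

With $N$ copies, take
$$z^0=\hat x_k,\qquad z^{i+1}=z^i+\frac2{b+1}\big(y_k-h(z^i)\big),\qquad\hat x_{k+1}=Az^N+u_k.$$
Then $|e_{k+1}|\le|A|\big(\frac{b-1}{b+1}\big)^N|e_k|+|\omega_k|$. For fixed $b$, a number of copies of order $\log|A|$ therefore suffices. The next result shows that this order is necessary, whatever the memory. Its potential-theoretic argument is familiar from the theory of linear iterations [19].

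**Proposition 1.** *If an observer (4) with $N$ copies attains a finite $\mu$ for every $h(x)=sx$ with $s\in[1,b]$, then*
$$|A|\le\Big(\frac{\sqrt b+1}{\sqrt b-1}\Big)^N.$$

*Proof.* Take $u=0$ and $x_0=\hat x_0=0$. In the delay variable $z$, the observer has a transfer function $P_2(z,s)/P_1(z,s)$ from $y$ to $\hat x$. The polynomials $P_1,P_2$ have degree at most $N$ in $s$, and $P_1(0,s)=1$. We may cancel common factors while keeping these properties.

For a unit impulse $\omega$, the generating function of the error is
$$\frac{P_1-sP_2}{P_1}\cdot\frac z{1-Az}.$$
It is analytic in $|z|<1$ for every $s\in[1,b]$. Except for finitely many $s$, the polynomials $P_1(\cdot,s)$ and $P_2(\cdot,s)$ have no common zero. For all other $s\in[1,b]$, it follows that $P_1(\cdot,s)$ has no zero in $|z|<1$ and that $(P_1-sP_2)(1/A,s)=0$. The last equality is then a polynomial identity in $s$, so $P_1(1/A,0)=0$.

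Let $r(s)$ be the spectral radius of the companion matrix whose nonzero eigenvalues are the reciprocal zeros of $P_1(\cdot,s)$. Then $r(0)\ge|A|$ and $r(s)=O(|s|^N)$ at infinity. By continuity, $r\le1$ on $[1,b]$. The logarithm of the spectral radius of a polynomial matrix is subharmonic [20]. By the maximum principle, $\log r$ is at most $N$ times the Green function of $\mathbb C\setminus[1,b]$ with pole at infinity. At $s=0$, this Green function equals $\log\frac{\sqrt b+1}{\sqrt b-1}$. ∎

### 6.2. A sensor with no fixed correction direction

Consider
$$x_{k+1}=2x_k+u_k,\qquad y_k=h(x_k),\qquad h(x)=x\begin{bmatrix}\cos\ln|x|\\ \sin\ln|x|\end{bmatrix},\quad h(0)=0.$$
The map $h$ is $\sqrt2$-Lipschitz and satisfies $\|h(x)-h(x')\|\ge|x-x'|/3$. If $x$ and $x'$ have the same sign, or one is at least twice as large in modulus, this follows from $\|h(x)\|=|x|$. In the remaining case, the angle between $h(x)$ and $-h(x')$ is below $\ln2<\pi/2$, so the distance is at least $\max(|x|,|x'|)$. The system is therefore $(6,\lambda)$-detectable for every $\lambda\in(0,1)$.

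However, $h'(\exp\pi)=-h'(1)$. Constant inputs can hold the state at either $1$ or $\exp\pi$. The linearized error of observer (3) at these points has multipliers $2-Lh'(1)$ and $2+Lh'(1)$. One of them is at least $2$, so every $L$ fails.

The correction direction must thus vary with the state, which would ordinarily call for a scheduled gain. Theorem 2 nevertheless provides constant-gain observers that converge globally at any prescribed exponential rate.

## 7. Conclusion

For globally Lipschitz discrete-time systems, exponential detectability guarantees an observer made only of constant gains, delays and finitely many copies of the model. Its gains need not depend on the model beyond its dimensions and its Lipschitz and detectability constants. For slope-bounded classes with arbitrary known additive inputs, the same structure approaches the optimal worst-case $\mathcal H_\infty$ level of all causal estimators. The main remaining question is how many copies a given level requires, and for which classes efficient designs exist.
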